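# Simulating Conditional Value at Risk and Its Sensitivities from Estimated Models of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk simulation draws its scenarios from a model fitted to $m$ historical observations, and the number of risk factors often exceeds $m$. In this paper, we show that the error caused by the fitting need not depend on the number of factors. Suppose that the factors are normal with unknown mean and covariance, and that the one-period loss is any function of them with a continuous distribution. Scenarios obtained by randomly rotating the data then yield a value at risk (VaR) whose exceedance probability $p$ has a relative error of order $\log(1/p)/\sqrt m$, provided that this quantity is small and enough scenarios are simulated. Under moment conditions on the tail, the same rate holds for conditional value at risk (CVaR) and for the pathwise estimator of its sensitivities. As $p\to0$ with $\log^2(1/p)=o(m)$, we obtain the exact minimax constant for VaR: no loss in any dimension is harder than a single normal variable. Under regularity and nondegeneracy conditions, the CVaR estimator is asymptotically normal with the Cramér–Rao variance, and simulated sensitivities give valid confidence intervals. Finally, given a pilot fit of six coordinates, a second scenario generator attains the same rate for multivariate $t$ factors and for elliptical stable factors with a known index in $[1,2)$.

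*Key words:* simulation; statistical analysis; input uncertainty; risk measures; high dimension

## 1. Introduction

The $\alpha$-VaR of a loss is its $\alpha$ quantile, and the $\alpha$-CVaR is its mean beyond that quantile. For a nonlinear portfolio, both are usually computed by simulating a model of the risk factors. Hong and Liu (2009) show that the same simulation yields the sensitivities of CVaR, and they analyze the error that comes from using finitely many scenarios.

A second error cannot be reduced by more simulation, because the model is estimated from data. Hong and Liu propose the sensitivities as a way to judge this error. They examine one mean in a normal model with two factors, and the tail index of a stable law. A trading book, however, may depend on thousands of factors and be calibrated to a few hundred observations. The sample covariance matrix is then singular, and the fitted model lives on a subspace that the true model almost never visits. It is unclear whether the simulated CVaR, or the sensitivities that are meant to validate it, say anything about the true risk.

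The existing theory does not settle this question. The delta method of Cheng and Holland (1997), which converts sensitivities into an error variance, is justified for a fixed number of parameters. Koltchinskii and Zhilova (2021) efficiently estimate sufficiently smooth functionals of a $k$-dimensional normal model when $k\le m^a$ with $a<1$. They also show that some smooth functionals cannot be estimated consistently when $k$ is of order $m$. Historical simulation is free of $k$, but its relative error at tail probability $p$ is of order $(mp)^{-1/2}$, so it needs $m\gg1/p$. Huang et al. (2024) study the data requirements of empirical input models for tail probabilities of sums.

In this paper, we show that $m\gg\log^2(1/p)$ observations suffice in a normal model, for every one-period loss with a continuous distribution and in every dimension. We assume no sparsity, factor structure or bound on the condition number. The usual fitted normal model does not have this property, but a small change to it does. Our results are as follows.

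1. We bound the errors of VaR and, under tail moment conditions, of CVaR and the whole vector of CVaR sensitivities (Theorem 4.1). The bounds also cover losses over $T$ periods, at the price of a factor $\sqrt T$.
2. For one period, as $p\to0$ with $\log^2(1/p)=o(m)$, the minimax relative error in the exceedance probability of VaR is a normal variable with standard deviation $\sqrt{2/m}\,\log(1/p)$ (Theorem 4.2).
3. For one period and under a quantile regularity condition and a nondegeneracy condition, the delta method for CVaR is valid in any dimension, and its variance can be estimated from simulated sensitivities (Theorems 4.3 and 4.4).
4. Given a six-dimensional pilot fit, the one-period error bounds extend to multivariate $t$ and elliptical stable factors, including those with infinite variance (Theorem 5.1). For stable factors, the effect of misestimating the index remains as a separate one-parameter error.

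All results assume that the family of input distributions is correctly specified. Items 2 and 3 concern the data error alone, with the simulation error taken to be negligible.

Two of our ingredients are not new. The scenario distribution that we use in the normal case is the classical minimum variance unbiased estimator of a normal law (Kolmogorov 1950, Ghurye and Olkin 1969), and random rotations of data have been used for risk simulation by Ledermann et al. (2011). The use of hypercontractivity to control small sets goes back to Kahn et al. (1988). The closest mathematical precedent is Klartag and Regev (2011), who use it to show that a random subspace samples a small subset of a sphere with small relative error. Theorem 3.1(a) is a Gaussian counterpart of their sampling theorem, with unknown mean and several periods. To our knowledge, the results listed above and the generator of §5 are new.

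We describe the scenarios in §2 and expand their tail expectations in §3. We analyze the risk estimators in §4, treat heavy tails in §5, and conclude in §6.

## 2. Background and Scenario Generation

Let $X\sim N(\mu,\Sigma)$ be the change in $k$ risk factors over one period, where $\mu$ and the positive definite matrix $\Sigma$ are unknown. We observe independent copies $X_1,\dots,X_m$ with $m\ge4$. The loss $L=h(\theta,X^{(1)},\dots,X^{(T)})$ is a known measurable function of $T\le m$ future copies and a parameter $\theta\in\mathbb R^d$. Let $P$ be the law of the future copies, and write $Qf=\int f\,dQ$.

Let $v_\beta$ be the $\beta$ quantile of $L$ and let $p=1-\alpha$. The CVaR is

$$c_\alpha=\min_t\{t+P(L-t)^+/p\},\tag{1}$$

and $t=v_\alpha$ attains the minimum (Rockafellar and Uryasev 2002). When $D=\nabla_\theta h$ exists, let $g_\alpha=\mathrm E[D\mid L\ge v_\alpha]$. Hong and Liu (2009, Theorem 3.1) prove that $\nabla_\theta c_\alpha=g_\alpha$ if $L$ is almost surely differentiable and Lipschitz in $\theta$ with an integrable constant, $v_\alpha$ is differentiable, and $L$ has no atom at $v_\alpha$. We take $g_\alpha$ itself as the target.

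Given a data-dependent scenario distribution $\hat P$, let $\hat P_n$ be the empirical distribution of $n$ independent draws from it. Let $\hat v$ and $\hat c$ be the VaR and CVaR of $L$ under $\hat P_n$. The Hong–Liu estimator is

$$\bar Y_n=\hat P_n\big(D\,1_{\{L\ge\hat v\}}\big)/p .$$

We allow $n=\infty$, meaning $\hat P_\infty=\hat P$. We measure the error of a VaR estimate $t$ by

$$\operatorname{err}(t)=P(L>t)/p-1 .$$

The usual choice is $\hat P=N(\bar X,\hat\Sigma)$, with the sample mean and covariance. It fails in high dimension.

**Example 2.1.** Let $T=1$, $\mu=0$, $\Sigma=I$, $L=|X|^2$ and $k/m\to3$. The true loss is asymptotically $N(k,2k)$. Under the fitted model its mean is $k+O_P(1)$. By the Marchenko–Pastur law, its variance is $2\operatorname{tr}\hat\Sigma^2+O_P(1)\sim8k$, and it is asymptotically normal because $\|\hat\Sigma\|=O_P(1)$. The fitted 95% VaR is therefore exceeded with limiting probability $1-\Phi(2\times1.645)\approx0.0005$ instead of $0.05$.

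We use *rotated scenarios* instead. Draw $O$ uniformly from the $m\times m$ orthogonal matrices that fix the vector $\mathbf 1$, and use $\sum_iO_{ti}X_i$ for period $t=1,\dots,T$. Until §5, $\hat P$ is the law of this scenario given the data. For $T=1$ the scenario is

$$X^*=\bar X+\sqrt{1-1/m}\,\sum_{i=1}^m w_iX_i,\tag{2}$$

where $w$ is uniform on the unit sphere of $\mathbf 1^\perp$. The usual fitted model has the same form with a Gaussian $w$, so the only change is to normalize $w$.

Throughout, $\ell_p=\log(e/p)$. The positive constants $C$ and $c$ may change from line to line. They never depend on $k,d,m,n,p,T,\mu,\Sigma$ or $h$.

## 3. A Dimension-Free Expansion of Tail Expectations

For a function $f$ of a standard normal vector, with values in a Euclidean space, let $f=\sum_jf_j$ be its decomposition into Hermite components of degree $j$. Let $\|\cdot\|_s$ be the $L^s$ norm and $\|\cdot\|=\|\cdot\|_2$. We use three standard facts (Janson 1997).

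First, if $Z,Z'$ are jointly normal and standard with cross-covariance $R$, then

$$\mathrm E\langle f(Z),f'(Z')\rangle=\sum_j\langle f_j,R^{\otimes j}f_j'\rangle.\tag{3}$$

The $j$th term is at most $\|R\|^j\|f_j\|\|f_j'\|$ in absolute value, and it equals $\rho^j\langle f_j,f'_j\rangle$ when $R=\rho I$.

Second, hypercontractivity gives $\sum_jy^j\|f_j\|^2\le\|f\|_{1+y}^2$ for $y\in[0,1]$. This holds for vector-valued $f$ because the Ornstein–Uhlenbeck operator is positive.

Third, a real polynomial $\psi$ of degree at most two satisfies

$$\|\psi\|_s\le(s-1)\|\psi\|,\qquad s\ge2.\tag{4}$$

**Lemma 3.1.** *Let $|f|\le1_A$, where $A$ has Gaussian measure at most $p$, and let $\ell=\ell_p$. For $x\in[0,1]$ and $i\ge1$,*

$$\sum_{j\ge i}x^j\|f_j\|^2\le e^2p^2(x\ell)^ie^{2x\ell},\qquad \|f_i\|^2\le e^4p^2\ell^i.\tag{5}$$

*If $f=1_A$ and $A$ has measure exactly $p$, then*

$$\|f_1+f_2\|\le\sqrt2\,p\Big(\log(1/p)+\sqrt{\log(1/p)}\Big).\tag{6}$$

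**Proof.** Let $y=\min\{1,x+1/\ell\}$. For $j\ge i$ we have $x^j\le(x\ell)^iy^j$. Hypercontractivity gives $\sum_jy^j\|f_j\|^2\le p^{2/(1+y)}\le p^2e^{2y\ell}$. This proves the first bound in (5), and $x=1/\ell$ gives the second.

The left side of (6) is the supremum of $p\,\mathrm E[\psi\mid A]$ over centered quadratic polynomials with $\|\psi\|=1$. After a rotation, $\psi=\sum_i\{b_iz_i+a_i(z_i^2-1)\}$ with $\sum_i(b_i^2+2a_i^2)=1$. Direct integration gives $\log\mathrm Ee^{s\psi}\le s^2/\{2(1-\sqrt2s)\}$ for $0<s<1/\sqrt2$. By Jensen's inequality, $s\,\mathrm E[\psi\mid A]\le\log(1/p)+\log\mathrm Ee^{s\psi}$. Minimizing over $s$ yields (6). □

Hermite components of a function of $X$ are taken with respect to $\Sigma^{-1/2}(X-\mu)$.

**Theorem 3.1.** *Rotated scenarios satisfy $\mathrm E\hat P=P$. Let $f$ be vector-valued with $|f|\le1_A$ and $P(A)\le p$.*

*(a) We have $\mathrm E|\hat Pf-Pf|\le Cp\,\ell_p\sqrt{T/m}$. If $T\ell_p^2\le m$, the same bound holds for the root mean square error.*

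*(b) If $T=1$ and $\psi=f_1+f_2$, then*

$$\mathrm E\Big|\hat Pf-Pf-\frac1m\sum_{i=1}^m\psi(X_i)\Big|\le\frac{Cp\,\ell_p^2}m .$$

**Proof.** The construction is affine equivariant, so we take $\mu=0$ and $\Sigma=I$. Write $\ell=\ell_p$. For each fixed $O$, the scenario has law $P$, because the rows of $O$ are orthonormal. Hence $\mathrm E\hat P=P$.

Take two independent matrices $O,O'$ and apply them to the same data. Given the matrices, the two scenarios are jointly normal with cross-covariance $R\otimes I_k$, where $R$ is the leading $T\times T$ block of $OO'^\top$. By (3),

$$\mathrm E|\hat Pf-Pf|^2=\sum_{j\ge1}\mathrm E\langle f_j,(R\otimes I_k)^{\otimes j}f_j\rangle.\tag{7}$$

We can write $R=\mathbf 1\mathbf 1^\top/m+R_0$, where $R_0$ is a block of a uniform orthogonal transformation of $\mathbf 1^\perp$. Thus $\mathrm ER_0=0$ and $\|\mathrm ER\|=T/m$.

Let $\tau$ be a coordinate of a uniform unit vector in $\mathbb R^{m-1}$, so that $\Pr\{|\tau|>x\}\le2e^{-(m-1)x^2/2}$. For unit vectors $a,b$, the variable $a^\top R_0b$ is distributed as $\tau$ times a constant in $[0,1]$. A union bound over two $1/4$-nets gives $\Pr\{\|R_0\|>x\}\le2\cdot81^Te^{-(m-1)x^2/8}$. Therefore

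$$\Pr\{\|R\|>x\sqrt{T/m}\}\le Ce^{-cx^2}.\tag{8}$$

Suppose that $T\ell^2\le m$. By (5) and (8), the sum (7) is at most

$$\frac Tm\|f_1\|^2+e^2p^2\,\mathrm E\big[(\ell\|R\|)^2e^{2\ell\|R\|}\big]\le \frac{Cp^2\ell^2T}m .$$

If $T\ell^2>m$, use $\mathrm E|\hat Pf-Pf|\le2p$. This proves (a).

For $T=1$, $R$ is the scalar $\rho=1/m+(1-1/m)\tau$, and

$$\mathrm E\rho=\mathrm E\rho^2=1/m,\qquad0\le\mathrm E\rho^3\le3/m^2.\tag{9}$$

The weights $O_{1i}$ satisfy $\mathrm EO_{1i}=1/m$ and $\mathrm EO_{1i}O_{1j}=1_{\{i=j\}}/m$. So $\hat P$ has the same first two moments as the data, and $\hat P\psi=m^{-1}\sum_i\psi(X_i)$. The remainder in (b) therefore has second moment $\sum_{j\ge3}\mathrm E\rho^j\|f_j\|^2$.

If $\ell^2\le m$, then (5), (8) and (9) bound the term $j=3$ by $Cp^2\ell^3/m^2$ and the remaining terms by $Cp^2\ell^4/m^2$. If $\ell^2>m$, the expected remainder is at most $2p+\|\psi\|/\sqrt m\le Cp\ell^2/m$. □

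**Remark 3.1.** For $T=1$ and any real $f\in L^2(P)$, Equations (7) and (9) give $\operatorname{Var}(\hat Pf)\le\operatorname{Var}_P(f)/m$.

## 4. Estimation of VaR, CVaR and CVaR Sensitivity

### 4.1. Error Bounds

We isolate the property of $\hat P$ that is needed, so that we can reuse the argument in §5. Call a random probability measure $\hat P$ *$\eta$-accurate for $P$* if

$$\mathrm E|\hat Pf-Pf|\le a\,(e^{\eta\ell_a}-1)$$

whenever $f$ is vector-valued, $|f|\le1_A$ and $P(A)\le a\le1$. By Theorem 3.1, rotated scenarios are $\eta$-accurate with $\eta=C\sqrt{T/m}$.

Fix $1<r\le2$ and $q>r$. Constants may now depend on $q$ and $r$. Define

$$\delta=\eta\,\ell_p+(np)^{-(1-1/r)}.$$

The first term is the data error and the second is the simulation error.

**Lemma 4.1.** *Suppose that $\hat P$ is $\eta$-accurate, $p<1/2$ and $\delta\le c$. If $P(f\ne0)\le2p$ and $P|f|^q\le2pM^q$, then $\mathrm E|\hat P_nf-Pf|\le CpM\delta$.*

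**Proof.** First let $|f|\le1_A$ with $P(A)\le a$. Then $\mathrm E\hat P(A)\le\bar a:=ae^{\eta\ell_a}$, and

$$\mathrm E|\hat P_nf-\hat Pf|\le\min\{2\bar a,\sqrt{\bar a/n}\}\le2\bar a^{1/r}n^{1/r-1}.$$

Also $\mathrm E|\hat Pf-Pf|\le\eta\ell_a\bar a$. For a general $f$, write

$$f=M\int_0^\infty\frac f{|f|}1_{\{|f|>Mx\}}\,dx,\qquad P(|f|>Mx)\le a(x):=2p\min\{1,x^{-q}\}.\tag{10}$$

We have $\ell_{a(x)}\le\ell_p+q\log^+x$, so $\bar a(x)\le2ep\min\{1,x^{-q(1-\eta)}\}$. Choose $c$ so that $q(1-\eta)\ge(q+r)/2$, and integrate the two bounds over $x$. □

We make the following assumptions, where $M_L$ and $M_D$ are positive.

**Assumption 1.** *$L$ has a continuous distribution under $P$, and $0<p<1/2$.*

**Assumption 2.** *$\mathrm E[\,|L-v_\alpha|^q\mid L>v_{1-2p}]\le M_L^q$.*

**Assumption 3.** *$\mathrm E[\,|D|^q\mid L>v_{1-2p}]\le M_D^q$, and $\mathrm E[\,|D|\mid L=y]\le M_D$ for $v_{1-2p}\le y\le v_{1-p/2}$.*

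**Theorem 4.1.** *Suppose that $\hat P$ is $\eta$-accurate and Assumption 1 holds. Let $\lambda\ge1$ and $\lambda\delta\le c$. With probability at least $1-C/\lambda$,*

$$|\operatorname{err}(\hat v)|\le\lambda\delta,\qquad|\hat c-c_\alpha|\le5\lambda\delta M_L,\qquad|\bar Y_n-g_\alpha|\le4\lambda\delta M_D .$$

*Assumption 2 is required only for the second bound, and Assumption 3 only for the third.*

**Proof.** Let $\varepsilon=\lambda\delta\le1/2$, $v^-=v_{1-p(1+\varepsilon)}$ and $v^+=v_{1-p(1-\varepsilon)}$. By Lemma 4.1 and Markov's inequality, with probability at least $1-C/\lambda$ we have $|\hat P_nf-Pf|<p\varepsilon M$ for all of the following functions:

- the indicators of $L>v^-$, $L>v_\alpha$ and $L>v^+$, with $M=1$;
- $(L-v_\alpha)^+$, with $M=M_L$;
- $D1_{\{L\ge v_\alpha\}}$ and $|D|1_{\{v^-<L\le v^+\}}$, with $M=M_D$.

On this event $\hat P_n(L>v^+)<p<\hat P_n(L>v^-)$. Hence $v^-<\hat v\le v^+$, which proves the first bound.

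The convex function $\Psi(t)=t+\hat P_n(L-t)^+/p$ has minimum $\hat c$ at $\hat v$. Its right derivative at $v_\alpha$ is $1-\hat P_n(L>v_\alpha)/p$. Therefore

$$0\le\Psi(v_\alpha)-\hat c\le\varepsilon|\hat v-v_\alpha|.\tag{11}$$

Given $L>v_{1-2p}$, each of the events $L\le v^-$ and $L\ge v^+$ has probability at least $1/4$. Assumption 2 thus gives $|\hat v-v_\alpha|\le4M_L$. Since $|\Psi(v_\alpha)-c_\alpha|\le\varepsilon M_L$, the second bound follows.

Finally, the indicators of $L\ge\hat v$ and $L\ge v_\alpha$ differ only when $v^-<L\le v^+$. By Assumption 3, $P(|D|1_{\{v^-<L\le v^+\}})\le2p\varepsilon M_D$. Replacing $\hat v$ by $v_\alpha$ therefore changes $\bar Y_n$ by at most $3\varepsilon M_D$, and the result is within $\varepsilon M_D$ of $g_\alpha$. □

For rotated scenarios and $r=2$, the rate is $\ell_p\sqrt{T/m}+(np)^{-1/2}$. The data size enters only through the first term, where the tail probability appears logarithmically.

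### 4.2. Minimax Optimality

In the rest of §4, we use rotated scenarios with $T=1$ and $n=\infty$.

**Theorem 4.2.** *Let $p=p_m\to0$ with $\log^2(1/p)=o(m)$. Fix $x>0$ and let $\varepsilon_m=x\sqrt{2/m}\,\log(1/p)$.*

*(a) With the supremum taken over all $k,\mu,\Sigma$ and all losses satisfying Assumption 1,*

$$\limsup_{m\to\infty}\ \sup\ \Pr\{|\operatorname{err}(\hat v)|>\varepsilon_m\}\le2(1-\Phi(x)).$$

*(b) If $k=1$ and $L=X\sim N(0,s^2)$, then every sequence of possibly randomized estimators $\tilde v$ satisfies*

$$\liminf_{m\to\infty}\ \sup_{s>0}\ \Pr\{|\operatorname{err}(\tilde v)|>\varepsilon_m\}\ge2(1-\Phi(x)).$$

**Proof.** (a) Define $v^\pm$ as above with $\varepsilon=\varepsilon_m$. If $|\operatorname{err}(\hat v)|>\varepsilon_m$, then $\hat P(L>v^+)>p$ or $\hat P(L>v^-)\le p$. Each event requires a one-sided deviation $\hat P(A)-P(A)$ of size at least $p\varepsilon_m$, for a set with $P(A)=p(1\mp\varepsilon_m)$.

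By Theorem 3.1(b), this deviation is $m^{-1}\sum_i\psi(X_i)+o_P(p\varepsilon_m)$. By (6), $\|\psi\|\le(\sqrt2+o(1))p\log(1/p)$. By (4), $P|\psi|^3\le8\|\psi\|^3$. The Berry–Esseen theorem bounds the probability of each event by $1-\Phi(x)+o(1)$, and all of these estimates are uniform.

(b) Let $z_a=\Phi^{-1}(1-a)$. We have $|\operatorname{err}(\tilde v)|\le\varepsilon_m$ exactly when $z_{p(1+\varepsilon_m)}\le\tilde v/s\le z_{p(1-\varepsilon_m)}$. Mills' ratio gives $d\log z_a/d\log a\sim-1/\{2\log(1/a)\}$. Success therefore means that $\log s$ lies in an interval determined by $\tilde v$, of length $(2x+o(1))/\sqrt{2m}$.

The statistic $\frac12\log(m^{-1}\sum_iX_i^2)=\log s+\zeta_m$ is sufficient. The law of $\zeta_m$ is free of $s$, and $\sqrt{2m}\,\zeta_m\Rightarrow N(0,1)$. Average the success probability over $\log s\in[-K,K]$ and let $K\to\infty$. This shows that its infimum over $s$ is at most the largest probability that $\zeta_m$ gives to an interval of that length. The latter tends to $2\Phi(x)-1$. □

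**Remark 4.1.** In the same regime, the rates for CVaR and its sensitivity cannot be improved either. The samples with $s=1$ and $s=1-m^{-1/2}$ have bounded Kullback–Leibler divergence, so they cannot be told apart with vanishing error. Take $h=x+\theta1_{\{x>z_{p/2}\}}$ at $\theta=0$. Then $M_L$ is of order $1/z_p$ and $M_D=1$. The two CVaRs differ by order $z_p/\sqrt m$, which is of order $M_L\ell_p/\sqrt m$. The two sensitivities $\{1-\Phi(z_{p/2}/s)\}/p$ differ by order $\ell_p/\sqrt m$.

### 4.3. Asymptotic Normality

**Assumption 4.** *$|v_{1-p(1+\varepsilon)}-v_\alpha|\le M_L|\varepsilon|$ for $|\varepsilon|\le1/2$.*

Let $f=(L-v_\alpha)^+/p$, $\psi=f_1+f_2$ and $\sigma=\|\psi\|$. These are defined because $f\in L^q(P)$. Under Assumption 4 the minimizer in (1) is unique. By Danskin's theorem, we may then differentiate (1) in $(\mu,\Sigma)$ with $t=v_\alpha$ held fixed. The scores of the normal family are the Hermite polynomials of degrees one and two, and we obtain

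$$\sigma^2=(\nabla_\mu c_\alpha)^\top\Sigma\,(\nabla_\mu c_\alpha)+2\operatorname{tr}\big[(\Sigma\nabla_\Sigma c_\alpha)^2\big].$$

Thus $\sigma^2/m$ is the delta-method variance built from the CVaR sensitivities. It is also the Cramér–Rao bound.

**Theorem 4.3.** *Let $k,\mu,\Sigma,h$ and $p$ depend arbitrarily on $m$. Suppose that Assumptions 1, 2 and 4 hold with a fixed $q>1$, that $\sigma>0$, and that*

$$M_L\ell_p^2/(\sigma\sqrt m)\to0.\tag{12}$$

*Then $\sqrt m(\hat c-c_\alpha)/\sigma\Rightarrow N(0,1)$.*

**Proof.** Integrating (5) and Theorem 3.1(b) by means of (10) gives

$$\sigma\le CM_L\ell_p,\qquad\mathrm E\Big|\hat Pf-Pf-\frac1m\sum_i\psi(X_i)\Big|\le \frac{CM_L\ell_p^2}m .$$

The first inequality and (12) imply $\ell_p/\sqrt m\to0$. The proof of Theorem 4.1 and Assumption 4 then give

$$|\hat v-v_\alpha|=O_P(M_L\ell_p/\sqrt m).\tag{13}$$

By (11), $\hat c-c_\alpha=m^{-1}\sum_i\psi(X_i)+O_P(M_L\ell_p^2/m)$. The remainder is $o_P(\sigma/\sqrt m)$ by (12). The leading term is asymptotically normal by (4) and the Berry–Esseen theorem. □

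For fixed $p$, condition (12) holds whenever $\sigma/M_L$ stays away from zero. It places no restriction on $k$.

### 4.4. Constructing Confidence Intervals

Let $N=m-1$ and identify $\mathbf 1^\perp$ with $\mathbb R^N$, so that (2) reads $X^*=\bar X+Bw$. Let $\Pi$ be the orthogonal projection onto the spherical harmonics of degrees one and two. For a real function $\varphi$ on $\mathbb R^k$, define the data-dependent seminorm

$$\|\varphi\|_*=\|\Pi[w\mapsto\varphi(\bar X+Bw)]\|,$$

where the norm is that of $L^2$ on the sphere with its uniform probability measure. The kernel of $\Pi$ is $K(w^\top w')$, where $K(\tau)=N\tau+(N+2)(N\tau^2-1)/2$. We estimate $\sigma$ by

$$\hat\sigma=\|(L-\hat v)^+/p\|_* .$$

This estimator is a sum of squared CVaR sensitivities. To see this, note first that $L$ almost surely has no atoms under $\hat P$, because two independent scenarios have a joint density. Suppose that $h$ is continuously differentiable in $x$, and let $V=(I-ww^\top)B^\top\nabla_xh(X^*)$. The harmonics of degrees one and two have Laplace eigenvalues $N-1$ and $2N$. Integration by parts on the sphere therefore gives

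$$\hat\sigma^2=\frac N{(N-1)^2}\Big|\hat{\mathrm E}[V\mid L\ge\hat v]\Big|^2+\frac{N+2}{2N}\Big\|\hat{\mathrm E}\Big[\tfrac12(Vw^\top+wV^\top)\,\Big|\,L\ge\hat v\Big]\Big\|_F^2 ,$$

where $\hat{\mathrm E}$ is expectation over $w$. Both conditional expectations have the form of $g_\alpha$ and can be simulated as in Hong and Liu (2009). The next theorem does not require differentiability.

**Theorem 4.4.** *Under the conditions of Theorem 4.3, $\hat\sigma/\sigma\to1$ in probability. Hence $\hat c\pm\Phi^{-1}(1-\beta/2)\,\hat\sigma/\sqrt m$ has asymptotic coverage $1-\beta$.*

**Proof.** We first show that

$$|\varphi|\le1_A\ \text{ and }\ \hat P(A)\le a\le1\quad\Longrightarrow\quad\|\varphi\|_*\le Ca\ell_a.\tag{14}$$

A standard normal vector is the product of its length and an independent uniform direction. The $L^s$ norm of a power of the length is at least its $L^2$ norm when $s\ge2$. So (4) also holds on the sphere for homogeneous polynomials of degree one or two. A unit vector in the range of $\Pi$ thus has $L^s$ norm at most $\sqrt2(s-1)$. Hölder's inequality with $s=1+\ell_a$ proves (14).

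Next let $|\varphi|\le1_A$ with $P(A)\le a$, and write $\varphi_{\ge3}=\varphi-\varphi_0-\varphi_1-\varphi_2$. We claim that

$$\mathrm E\|\varphi_{\ge3}\|_*\le Ca\ell_a^2/\sqrt m.\tag{15}$$

By (3), $\mathrm E\|\varphi_{\ge3}\|_*^2=\sum_{j\ge3}\mathrm E[K(\tau)\rho^j]\|\varphi_j\|^2$, with $\tau$ and $\rho$ as in the proof of Theorem 3.1. Expanding $\rho^3$ and using the symmetry of $\tau$ gives $|\mathrm EK(\tau)\rho^3|\le C/m$. Moreover, $|K(\tau)|\le Cm(1+m\tau^2)$. If $\ell_a^2\le m$, then (5) and the tail bound for $\tau$ show that the sum is at most $Ca^2\ell_a^4/m$.

If $\ell_a^2>m$, use (14), the concavity of $a\mapsto a\ell_a$ and $\mathrm E\hat P=P$. They give $\mathrm E\|\varphi_{\ge3}\|_*\le Ca\ell_a+\|\varphi_1+\varphi_2\|\le Ca\ell_a$. This proves (15).

Integrating (15) by means of (10) yields $\|f-\psi\|_*=O_P(M_L\ell_p^2/\sqrt m)=o_P(\sigma)$.

Since $\psi$ is quadratic, $\|\psi\|_*^2=\hat P\psi^2-(\hat P\psi)^2$. By Remark 3.1 and (4), this equals $\sigma^2(1+O_P(m^{-1/2}))$.

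Finally, $|(L-\hat v)^+-(L-v_\alpha)^+|\le|\hat v-v_\alpha|1_A$, where $A=\{L>\min(\hat v,v_\alpha)\}$. With probability tending to one, $\hat P(A)\le2p$. By (13) and (14), $|\hat\sigma-\|f\|_*|=O_P(M_L\ell_p^2/\sqrt m)=o_P(\sigma)$. The three estimates together prove the theorem. □

### 4.5. CVaR Optimization

Without distributional assumptions, minimizing CVaR to a normalized accuracy $\varepsilon$ requires order $1/(p\varepsilon^2)$ observations (Levy et al. 2020). Their multilevel method needs far fewer when it is supplied with rotated scenarios. Here we count observations, not scenarios.

**Corollary 4.1.** *Let $\Theta$ be compact and convex. Suppose that $h$ is convex and differentiable in $\theta$, that $|D|\le M_D$, and that Assumption 1 holds at each $\theta\in\Theta$. For $0<\varepsilon\le1/2$, an expected $C\ell_p^2\varepsilon^{-2}\log^2(1/\varepsilon)$ observations suffice to find $\hat\theta$ with*

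$$\mathrm Ec_\alpha(\hat\theta)-\min_\Theta c_\alpha\le CM_D\operatorname{diam}(\Theta)\,\varepsilon .$$

**Proof.** The vector $g_\alpha$ is a subgradient of $c_\alpha$. Let $g^{(j)}$ be $\bar Y_\infty$ computed from $2^j(\lceil\ell_p^2\rceil+3)$ fresh observations. Since $L$ has no atoms under $\hat P$, replacing $\hat v$ by $v_\alpha$ changes $g^{(j)}$ by at most $M_D|\hat P(L\ge v_\alpha)/p-1|$. Theorem 3.1(a) gives $\mathrm E|g^{(j)}-g_\alpha|^2\le CM_D^22^{-j}$.

Let $J=\lceil2\log_2(1/\varepsilon)\rceil$. Start from $g^{(0)}$ and, independently for each $1\le j\le J$, add $2^j(g^{(j)}-g^{(j-1)})$ with probability $2^{-j}$. The result has bias at most $CM_D\varepsilon$ and second moment at most $CM_D^2J$. It uses an expected $C\ell_p^2J$ observations. The standard bound for averaged projected stochastic subgradient descent, with $\lceil J/\varepsilon^2\rceil$ steps, completes the proof. □

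## 5. Heavy-Tailed Risk Factors

Let $T=1$ and $k\ge6$. Denote by $P_G$ the law of

$$X=\mu+\sqrt W\,\Sigma^{1/2}Z,$$

where $Z$ is standard normal and $W>0$ is independent with law $G$. The data come from $P_G$, and they need not have any finite moments. The simulation uses a mixing law $G^*$, which may be $G$ itself or a fitted version of it.

**Assumption 5.** *$G^*$ is the law of $U\Gamma^{-\gamma}$, where $0<\gamma\le1$, $\Gamma$ is gamma with shape $\kappa$ and unit scale, and $U\ge U_0>0$ is independent of $\Gamma$.*

The $t$ distribution with $\nu$ degrees of freedom has $\gamma=1$ and $U=\kappa=\nu/2$. By the representation of Kanter (1975), the elliptical stable law with index $\xi\in[1,2)$ has $\kappa=1$, $\gamma=(2-\xi)/\xi$, and $U$ bounded away from zero. In this section, constants may also depend on $G$ and, uniformly on compact sets, on $(U_0,\kappa,\gamma)$.

Let $\mu_6$ and $\Sigma_6$ be the location and scatter of the first six coordinates.

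**Assumption 6.** *Pilot estimates $\tilde\mu,\tilde\Sigma$, computed from separate data and treated as fixed, satisfy $|\Sigma_6^{-1/2}(\tilde\mu-\mu_6)|\le\varepsilon_0$ and $(1-\varepsilon_0)\Sigma_6\preceq\tilde\Sigma\preceq(1+\varepsilon_0)\Sigma_6$.*

The pilot solves a problem of fixed dimension. For the $t$ family, maximum likelihood on $m$ further observations estimates these parameters and $\nu$ with $\varepsilon_0=O_P(m^{-1/2})$.

### 5.1. The Scenario Generator

1. Let $Y_i=\tilde\Sigma_5^{-1/2}(X_{i,1:5}-\tilde\mu_5)$ be the first five coordinates of $X_i$, standardized by the pilot, and let $z_i=(1,Y_i)\in\mathbb R^6$. Form four disjoint groups of $7J$ observations, where $J=\lfloor m/28\rfloor$.
2. Regress $X_i$ on $z_i$ by least squares with weights $|z_i|^{-2}$. Let $\hat a$ be the intercept from group 1, and let $\hat B$ be the slope matrix from group 2.
3. Cut groups 3 and 4 into blocks of seven. In block $j$, use a fixed measurable rule based on that block's $z_i$ to choose coefficients with $\sum u_iz_i=0$ and $\sum u_i^2|z_i|^2=1$. Let $N_j=\sum u_iX_i$.
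4. Let $\tilde\sigma^2$ be the Schur complement of $\tilde\Sigma_5$ in $\tilde\Sigma$. Let $\hat b$ be the average of $N_{j,6}^2/\tilde\sigma^2$ over the blocks of group 4.
5. For each scenario, independently draw $W^*\sim G^*$, $\zeta\sim N(0,I_5)$ and random signs $\chi_j$. Return
$$X^*=\hat a+\sqrt{W^*}\Big(\hat B\zeta+(J\hat b)^{-1/2}\sum_{j\text{ in group 3}}\chi_jN_j\Big).$$

Step 3 cancels the unknown location. It also uses five coordinates to normalize the unobserved $W_i$, so that $N_j$ has a finite fourth moment however heavy the tails are. Let $\hat P$ be the law of $X^*$ given the data.

### 5.2. Accuracy

**Theorem 5.1.** *Suppose that Assumptions 5 and 6 hold. Let $\lambda\ge1$ and $\eta=\varepsilon_0+\lambda/\sqrt m\le c$. There are a $\sigma$-field $\mathcal H$ and an event in $\mathcal H$ of probability at least $1-C/\lambda^2$ on which, conditionally on $\mathcal H$, $\hat P$ is $C\eta$-accurate for $P_{G^*}$.*

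*If $G$ and $G^*$ correspond to $t$ distributions with $|\nu^*-\nu|\le\varepsilon_0$, then $\hat P$ is also $C\eta$-accurate for $P_G$ on this event.*

**Proof.** *Step 1: The conditional law of a scenario.* Normal regression on the first five coordinates gives

$$X_i=a+BY_i+\sqrt{W_i}\,\Delta Z_i,\qquad Y_i\mid W_i\sim N(\mu_Y,W_i\Omega).$$

Here $Z_i\in\mathbb R^{k-5}$ is standard normal and independent of $(Y_i,W_i)$. The quantities $a,B,\Delta,\mu_Y,\Omega$ do not depend on the mixing law. By Assumption 6, $|\mu_Y|+\|\Omega-I\|\le C\varepsilon_0$, and the squared norm of the sixth row of $\Delta$ is $\tilde\sigma^2(1+O(\varepsilon_0))$. Let $\mathcal H$ be generated by all $(Y_i,W_i)$ and the observations in group 4.

Put $\omega_i=W_i/|z_i|^2$. The vector $Y_i/\sqrt{W_i}$ has a bounded density, and $|y|^{-4}$ is locally integrable in $\mathbb R^5$. Hence $\mathrm E\omega_i^2\le C$.

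In groups 1 and 2, let $M=\sum z_iz_i^\top/|z_i|^2$. Its summands are bounded. Their mean is at least $cI$, because the density of $Y_i$ is bounded below on the unit ball. Except with probability $C/\lambda^2$, we therefore have $M\succeq cmI$ and $\sum\omega_i\le\lambda^2m$ in both groups. The fitted value at $z$ is $\sum u_iX_i$ with $u_i=z^\top M^{-1}z_i/|z_i|^2$, and so

$$\sum u_iz_i=z,\qquad\sum u_i^2W_i\le C\eta^2|z|^2.\tag{16}$$

We use this with $z=(1,0)$ in group 1 and with $z=(0,\zeta)$ in group 2.

In groups 3 and 4, $N_j$ is conditionally $N(0,b_j\Delta\Delta^\top)$, where $b_j=\sum u_i^2W_i$ is a convex combination of seven of the $\omega_i$. The $b_j$ are i.i.d., with $\mathrm Eb_j\ge c$ and $\mathrm Eb_j^2\le C$. Let $\beta_j=b_j/(J\hat b)$ in group 3. By the inequalities of Chebyshev and Markov, except with probability $C/\lambda^2$,

$$\sum\beta_j=1+t\ \text{ with }|t|\le C\eta,\qquad\sum\beta_j^2\le C\eta^2.\tag{17}$$

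From now on, condition on $\mathcal H$ and assume (16) and (17). With $y=\sqrt{W^*}\zeta$, the scenario is $X^*=a+By+\Delta\sum_ix_iZ_i$, where the coefficients $x_i$ do not depend on the remaining $Z_i$. The groups are disjoint, so

$$V:=\sum_ix_i^2=s+Q(y)+(1+t)W^*.$$

Here $0\le s\le C\eta^2$, and $Q$ is a quadratic form with $0\le Q(y)\le C\eta^2|y|^2$. Given the simulation variables, $X^*$ is distributed as $a+By+\sqrt V\Delta Z$. Under $P_{G^*}$, $X$ has the same form with $(W,Y)$ in place of $(V,y)$.

*Step 2: A likelihood ratio.* Let $\pi$ be the law of $(U,W,Y)$ under $P_{G^*}$, and define

$$S=1+(U/V)^{1/\gamma}+|y|^2/V.$$

Then $1/V\le CS$ and $\pi e^{cS}\le C$. We claim that the density $\Lambda$ of the simulated $(U,V,y)$ with respect to $\pi$ satisfies

$$|\Lambda-1|\le e^{C\eta S}-1.\tag{18}$$

Given $U$, the pair $(W^*,y)$ has density

$$\pi_0(w,y)\propto w^{-n_0}\exp\{-(U/w)^{1/\gamma}-|y|^2/(2w)\},\qquad n_0=\kappa/\gamma+7/2 .$$

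Comparing the two normal densities gives $|\log(\pi_0/\pi)|\le C\eta S$ at $(V,y)$.

The simulated pair $(V,y)$ has density $\pi_0(w,y)/(1+t)$, where $w=(V-s-Q(y))/(1+t)$. This density is zero if $w\le0$. Otherwise let $x=V/w\ge1+t$, and note that

$$\frac{\pi_0(w,y)}{\pi_0(V,y)}=x^{n_0}\exp\Big\{-(U/V)^{1/\gamma}(x^{1/\gamma}-1)-\frac{|y|^2}{2V}(x-1)\Big\}.\tag{19}$$

We have $(s+Q(y))/V\le C\eta^2S$. If $\eta S\le1$, then $w>0$ and $|x-1|\le C\eta$. The logarithm of (19) is then $O(\eta S)$, which gives (18).

If $\eta S>1$, it suffices to bound (19) above by $e^{C\eta S}$. This is immediate for $x\le4$. For $x>4$ we have $s+Q(y)\ge V/2$, and so $(1+|y|^2)/V\ge c/\eta^2\ge2$. It follows that $(U/V)^{1/\gamma}+|y|^2/(2V)\ge c$. Since $\gamma\le1$, (19) is at most $x^{n_0}e^{-c(x-1)}\le C$. This proves (18).

*Step 3: The bias.* Let $|f|\le1_A$ with $P_{G^*}(A)\le p\le1$, and write $\ell=\ell_p$. Define

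$$F(V,y)=\min\big\{1,\ p+\Pr(a+By+\sqrt V\Delta Z\in A)\big\},$$

so that $\pi F\le2p$. Split the expectation at $S=K\ell$ for a large constant $K$, and use the exponential moment of $S$ on the upper part. This gives

$$\pi\big(FS^je^{C\eta S}\big)\le C'p\,\ell^je^{C'\eta\ell},\qquad j=0,1,2.\tag{20}$$

By (18) and (20),

$$|\mathrm E\hat Pf-P_{G^*}f|\le Cp\,\eta\ell\,e^{C\eta\ell},\qquad\mathrm E\hat P(A)\le Cpe^{C\eta\ell}.$$

If $\eta\ell>1$, the second inequality already gives the required accuracy. It remains to bound the variance when $\eta\ell\le1$.

*Step 4: The variance.* Take two independent scenarios, and mark the second by primes. Their normal vectors $\sum x_iZ_i/\sqrt V$ and $\sum x_i'Z_i/\sqrt{V'}$ have correlation $\rho=\rho_0+\rho_1$, where

$$\rho_0=\frac{s+Q(y,y')}{\sqrt{VV'}},\qquad\rho_1=\sqrt{\frac{W^*W^{*\prime}}{VV'}}\sum_j\beta_j\chi_j\chi_j',$$

and $Q(\cdot,\cdot)$ is the bilinear form of $Q$. We have $|\rho_0|\le C\eta^2(S+S')$. The signs are independent of $(U,V,y,U',V',y')$. Given these variables, $\rho_1$ is centered and sub-Gaussian with variance parameter $C\eta^2$, by (17).

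Apply (3) and (5) to $z\mapsto f(a+By+\sqrt V\Delta z)$ and its primed version. Their supports have measures at most $F$ and $F'$. Both $F$ and $F'$ are at least $p$, so $\ell_F,\ell_{F'}\le\ell$. After averaging over the signs, the covariance of $f(X^*)$ and $f(X^{*\prime})$ is at most

$$CFF'\Big(\ell|\rho_0|+\mathrm E_\chi\big[(\rho\ell)^2e^{2|\rho|\ell}\big]\Big)\le C\eta^2FF'(\ell+S+S')^2e^{C\eta(S+S')}.$$

The average of this covariance over the two scenarios is $\mathrm E|\hat Pf-\mathrm E\hat Pf|^2$. By (18) and (20), it is at most $C\eta^2\ell^2p^2$. Together with Step 3, this proves the first statement.

*Step 5: Unknown degrees of freedom.* For two $t$ distributions,

$$|\log(dG^*/dG)(w)|\le C\varepsilon_0(1+|\log w|+1/w),$$

and the expression in parentheses has an exponential moment under $G$. Let $|f|\le1_A$ with $P_G(A)\le p$. The argument for (20) gives $|P_{G^*}f-P_Gf|\le p(e^{C\eta\ell}-1)$ and $P_{G^*}(A)\le pe^{C\eta\ell}$. Apply the first statement with $\min\{1,pe^{C\eta\ell}\}$ in place of $p$, and use the triangle inequality. □

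Theorem 4.1 now applies conditionally on $\mathcal H$. For $t$ factors, and for stable factors with known index, a pilot with $\varepsilon_0=O_P(m^{-1/2})$ gives the data error $\ell_p/\sqrt m$ in every dimension. Assumptions 2 and 3 allow $q<2$, so infinite variance slows only the simulation term.

If the stable index is estimated, the bounds hold relative to the model with the true $(\mu,\Sigma)$ and the fitted index. The remaining error is the effect of that one parameter, whose sensitivity Hong and Liu (2009, §5.2) find to be large.

## 6. Conclusions

In this paper, we study the error that an estimated input model causes in VaR, CVaR and CVaR sensitivities. For normal risk factors, rotated scenarios make this error independent of the dimension and logarithmic in the tail probability. In the one-period case, and in the regimes of §4, the rate is optimal, the VaR constant is sharp, and the sensitivities quantify the CVaR error correctly. A second generator gives the same rate for $t$ factors and for stable factors with known index. We have not determined the sharp dependence on the number of periods or the efficient variance for heavy-tailed factors, and our bounds do not cover misspecification of the input family.
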